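\documentclass{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\n}[1]{\|#1\|}
\newcommand{\hx}{\hat{x}}
\newcommand{\blk}[4]{\left[\begin{array}{c|c}#1&#2\\ \hline #3&#4\end{array}\right]}
\newcommand{\colblk}[2]{\left[\begin{array}{c}#1\\ \hline #2\end{array}\right]}
\newcommand{\rowblk}[2]{\left[\begin{array}{c|c}#1&#2\end{array}\right]}

\title{A Short Proof of Landscape Connectivity for Stable Multilayer Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{kuditipudi2019} explained {\em mode connectivity} in deep nets by two theorems. Dropout-stable solutions are joined by a path of low loss, and noise-stable solutions are joined by such a path with $10$ line segments.

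We give short, self-contained proofs of both. For the noise stability theorem, their main result, we show that the two networks can be dropped out onto {\em disjoint} sets of neurons, so that no neuron has to be moved. The only outside tool is the scalar Hoeffding inequality. The proof yields $5$ segments and an explicit bound on the barrier, and needs no lower bound on the width.
\end{abstract}

\section{Introduction}

Independently trained deep nets are usually separated by high loss along the straight line between them, yet they can be joined by a path with a few bends on which the loss stays low \citep{garipov2018,draxler2018}. \citet{kuditipudi2019} derived this phenomenon from robustness properties of the two endpoints. Their plan is to thin each network to half its width and then build one thinned network in the room left by the other.

Much of the work in that plan is bookkeeping. The thinned networks may occupy the same units, so one must count the vacant units and construct a path that permutes neurons. The error caused by thinning is tracked by an induction through the layers, fed by a matrix concentration inequality. We show that these steps can be avoided. Our Theorems~\ref{thm:dropout} and~\ref{thm:noise} imply their Theorems~1 and~2, respectively.

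First, in Section~\ref{sec:dropout} we treat dropout stability. The original proof has an inductive construction for thinning a network and a separate one for joining two thin networks. We observe that each step of the former is an instance of the latter, applied to the upper layers. One short lemma therefore suffices.

Then, in Section~\ref{sec:noise} we prove the main theorem, on noise stability. Call a set of units {\em good} for a network if one low-loss segment leads to a network that uses only those units. We show that more than half of all sets are good. Hence some set is good for the first network while its complement is good for the second, and the two thinned networks fit side by side as they are. To control the error of thinning, we bound the largest relative error $R$ in terms of itself, by $R\le\tau+\frac56R$ for a small $\tau$. Table~\ref{tab:compare} compares the two proofs.

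\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & \citet{kuditipudi2019} & This paper\\
\midrule
Counting vacant units & Chernoff bound, width assumption & not needed\\
Overlapping units & five-segment permutation lemma & avoided by Lemma~\ref{lem:complement}\\
Noise in one layer & matrix Bernstein inequality & scalar Hoeffding inequality\\
Noise across layers & induction with intermediate error bounds & one inequality for $R$\\
Uniformity along a segment & finite grid & finite grid\\
Number of segments & $10$ & $5$\\
\bottomrule
\end{tabular}
\caption{Ingredients in the two proofs of the noise stability theorem.}
\label{tab:compare}
\end{table}

\subsection{Related work}

Several ingredients below come from \citet{kuditipudi2019}: the two basic moves in Section~\ref{sec:prelim}, running two subnetworks side by side, handing a neuron's outgoing weights to a copy of it, and analyzing the segment to a random dropout network on a grid. Perturbing one layer at a time and comparing with the Jacobian goes back to \citet{arora2018}, who introduced the noise stability quantities. We prove everything we need from these papers. We do not revisit the other two results of \citet{kuditipudi2019}, a variant that passes through a narrow network and an example with disconnected minima.

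The closest later work is by \citet{nguyen2021}. They prove a more general connectivity bound, using a layer-by-layer sparsification and a neuron-swapping claim, and recover the dropout theorem up to an arbitrarily small additive term. \citet{shevchenko2020} show that SGD finds dropout-stable solutions in the mean-field regime, and connect two-layer solutions with $7$ segments. \citet{hertrich2023} obtain five-piece paths for networks used in auction design, by an argument specific to that setting. We know of no proof of the noise stability theorem other than the original one.

Lemma~\ref{lem:complement} is not new as combinatorics. It is a weak form of a known bound for cross-intersecting families \citep{tokushige2010}, and we prove it by the standard device of taking a union of independent random sets \citep{bollobas1987}. Its use to avoid permuting neurons appears to be new.

\section{Preliminaries}\label{sec:prelim}

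\paragraph{Notations} We write $\n{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\n{\cdot}_F$ for the Frobenius norm. A {\em $q$-random subset} of a finite set contains each element independently with probability $q$.

\paragraph{Neural network} A network of depth $d\ge2$ is a tuple $\theta=(A_1,\dots,A_d)$ with $A_i\in\R^{h_i\times h_{i-1}}$. On input $x$ it computes $x^1=A_1x$ and $x^i=A_i\phi(x^{i-1})$ for $2\le i\le d$, where $\phi$ is the ReLU. Its output is $f_\theta(x)=x^d$. The loss is $L(f_\theta)=\E\,l(y,f_\theta(x))$, where $(x,y)$ has an arbitrary fixed distribution and $l$ is convex in its second argument. Let $h_{\min}=\min_{1\le i<d}h_i$ and $h=\max_{1\le i\le d}h_i$.

\paragraph{Supports and basic moves} Let $H$ be the set of all hidden units, that is, the units of layers $1,\dots,d-1$. A unit in layer $j$ has a {\em row} in $A_j$ and a {\em column} in $A_{j+1}$. We say $\theta$ is \textbf{supported on} $U\subseteq H$ if all hidden units outside $U$ have zero columns. We use two facts.
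\begin{itemize}
\item[(a)] On a segment where only $A_d$ changes, the output varies affinely. By convexity, the loss is at most the larger of its values at the endpoints.
\item[(b)] If $\theta$ is supported on $U$, then overwriting the rows of the hidden units outside $U$ in any way preserves $f_\theta$. Indeed, the units of $U$ and the output units keep their rows, and these rows read only from $U$ or from the input.
\end{itemize}

\section{Connectivity via dropout stability}\label{sec:dropout}

We begin with the simpler of the two robustness properties.

\begin{definition}[Dropout Stability; \citealp{kuditipudi2019}]\label{def:dropout}
A network $\theta$ is \textbf{$\epsilon$-dropout stable} if for each $1\le i<d$ there is a network $\theta_i$ with $L(f_{\theta_i})\le L(f_\theta)+\epsilon$ that arises from $\theta$ as follows. In every hidden layer $j\ge i$, the columns of at most $\lfloor h_j/2\rfloor$ units are rescaled, and the columns of the other units are set to zero.
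\end{definition}

The retained units and the scaling factors may depend on both $i$ and $j$.

\begin{theorem}\label{thm:dropout}
Any two $\epsilon$-dropout stable networks $\theta^A$ and $\theta^B$ are joined by a path of fewer than $10d$ line segments on which the loss is at most $\max\{L(f_{\theta^A}),L(f_{\theta^B})\}+\epsilon$.
\end{theorem}

Networks with disjoint supports are easy to connect, as Figure~\ref{fig:path} shows. This is the only result of the present section that the main theorem uses.

\begin{lemma}\label{lem:disjoint}
If $\theta$ is supported on $U$ and $\theta'$ on $H\setminus U$, then they are joined by $3$ line segments on which the loss is at most $\max\{L(f_\theta),L(f_{\theta'})\}$.
\end{lemma}

\begin{figure}[ht]
\[
\begin{matrix}
 & A_3 & A_2 & A_1 & \\[0.3em]
\theta & \rowblk{P_3}{0} & \blk{P_2}{0}{\ast}{0} & \colblk{P_1}{\ast} & \\[1.2em]
 & \rowblk{P_3}{0} & \blk{P_2}{0}{0}{Q_2} & \colblk{P_1}{Q_1} & \text{(b)}\\[1.2em]
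 & \rowblk{0}{Q_3} & \blk{P_2}{0}{0}{Q_2} & \colblk{P_1}{Q_1} & \text{(a)}\\[1.2em]
\theta' & \rowblk{0}{Q_3} & \blk{0}{\ast}{0}{Q_2} & \colblk{\ast}{Q_1} & \text{(b)}
\end{matrix}
\]
\caption{The path of Lemma~\ref{lem:disjoint} for $d=3$, with the units of $U$ listed first. Stars are arbitrary blocks.}
\label{fig:path}
\end{figure}

If two networks each use at most half of every layer, two more segments make their supports disjoint. Lower layers on which the networks agree need not be thin, since they can be regarded as part of the data.

\begin{lemma}\label{lem:half}
Let $0\le i<d$. Suppose $\theta$ and $\theta'$ have the same first $i$ matrices, and each has at most $\lfloor h_j/2\rfloor$ units with nonzero columns in every hidden layer $j>i$. Then they are joined by at most $5$ line segments on which the loss is at most $\max\{L(f_\theta),L(f_{\theta'})\}$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:dropout}.

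\begin{proof}[Proof of Theorem~\ref{thm:dropout}]
Put $\theta^A_d=\theta^A$ and $\theta^B_d=\theta^B$. Every network in the list
\[
\theta^A_d,\ \theta^A_{d-1},\ \dots,\ \theta^A_1,\ \theta^B_1,\ \dots,\ \theta^B_{d-1},\ \theta^B_d
\]
obeys the required loss bound. On either side, $\theta_{i+1}$ and $\theta_i$ share their first $i$ matrices and use at most half of each hidden layer $j>i$, so Lemma~\ref{lem:half} joins them. With $i=0$ it also joins the middle pair. There are $2d-1$ consecutive pairs in all.
\end{proof}

\section{Connectivity via noise stability}\label{sec:noise}

Section~\ref{sec:def} recalls the hypothesis of the main theorem. Section~\ref{sec:main} states the theorem and reduces it to two lemmas.

\subsection{Noise stability}\label{sec:def}

From now on $L$ is the average loss over a finite training set $S$, and $l$ is also $\beta$-Lipschitz in its second argument. For $i\le j$, let $M^{i,j}$ be the map computed by $\theta$ from the pre-activations of layer $i$ to those of layer $j$. For a given $x\in S$, let $J^{i,j}$ be its Jacobian at $x^i$. Thus $J^{i,i}=I$ and $J^{i,j}x^i=M^{i,j}(x^i)=x^j$.

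\begin{definition}[Noise Stability Quantities]\label{def:quantities}
The \textbf{layer cushion}, \textbf{minimal interlayer cushion} and \textbf{activation contraction} are
\[
\mu_i=\min_{x\in S}\frac{\n{x^i}}{\n{A_i}_F\n{\phi(x^{i-1})}},\qquad
\mu_{i\to}=\min_{x\in S,\ i\le j\le d}\frac{\n{x^j}}{\n{J^{i,j}}\n{x^i}},\qquad
c=\max_{x\in S,\ 1\le i<d}\frac{\n{x^i}}{\n{\phi(x^i)}}.
\]
We abbreviate $\gamma=c/\min_{2\le i\le d}(\mu_i\mu_{i\to})\ge1$ and $F=\max_{x\in S}\n{f_\theta(x)}$.
\end{definition}

These quantities are understood to be positive and finite, so $x^1,\dots,x^d$ are nonzero. They enter the proof only through the following chain, valid for $x\in S$ and $2\le i\le j\le d$:
\begin{equation}\label{eq:cushion}
\n{J^{i,j}A_i}_F\n{x^{i-1}}\le c\,\n{J^{i,j}}\n{A_i}_F\n{\phi(x^{i-1})}\le\frac{c}{\mu_i}\n{J^{i,j}}\n{x^i}\le\gamma\n{x^j}.
\end{equation}

Dropout with probability $3/4$ draws a $\frac14$-random subset of $H$, multiplies the columns of its units by $4$, and sets the columns of the other hidden units to zero. The resulting network $\hat\theta$ is supported on the drawn set. The point $\theta_t=(1-t)\theta+t\hat\theta$ has matrices
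\[
A_1,\quad A_2(I+t\Xi_2),\quad\dots,\quad A_d(I+t\Xi_d).
\]
Here the $\Xi_i$ are diagonal, and their diagonal entries are independent, have mean zero, and take the values $-1$ and $3$. For $1\le i\le j\le d$, let $\hx^j_i(t)$ be the pre-activation at layer $j$ when the first $i$ matrices come from $\theta_t$ and the rest from $\theta$. In particular $\hx^j_1(t)=x^j$ and $\hx^d_d(t)=f_{\theta_t}(x)$.

\begin{definition}[Noise Stability; \citealp{kuditipudi2019}]\label{def:noise}
Fix a constant $\kappa\ge1$. Suppose that with probability at least $1/2$ over the dropout, the following hold for all $x\in S$ and $t\in[0,1]$:
\begin{align}
\n{M^{i,j}(z)-J^{i,j}z}&\le\frac{\n{z-x^i}\,\n{x^j}}{3d\,\n{x^i}}
&&\text{for }2\le i\le j\le d\text{ and }z\in\{\hx^i_i(t),\hx^i_{i-1}(t)\},\label{eq:smooth}\\
\n{\phi(\hx^i_i(t))}_\infty&\le\frac{\kappa}{\sqrt{h_i}}\n{\phi(\hx^i_i(t))}
&&\text{for }1\le i<d.\label{eq:flat}
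\end{align}
Then $\theta$ is called \textbf{$\epsilon$-noise stable}, where $\epsilon=\beta\gamma d^{3/2}F/\sqrt{h_{\min}}$.
\end{definition}

\begin{remark}
Condition~\eqref{eq:smooth} is the original requirement that the interlayer smoothness $\rho$ be at least $3d$. We take it at dropout probability $3/4$, the value used in the original proof of the theorem. Condition~\eqref{eq:flat} is the original $\ell_\infty$ condition with its implied constant named $\kappa$, and we need it only on the event where \eqref{eq:smooth} holds. The original definition also asks that $h_{\min}=\widetilde\Omega(1)$, which we omit.
\end{remark}

\subsection{Noise stability gives disjoint supports}\label{sec:main}

We can now state the main theorem.

\begin{theorem}\label{thm:noise}
Any two $\epsilon$-noise stable networks $\theta^A$ and $\theta^B$ are joined by a path of $5$ line segments on which the loss is at most $\max\{L(f_{\theta^A}),L(f_{\theta^B})\}+\Delta$, where
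\[
\Delta=28\,\kappa\,\epsilon\sqrt{\ln(3h|S|)}=\widetilde O(\epsilon).
\]
\end{theorem}

The original statement allows $10$ segments, and its $\widetilde O$ also hides logarithms of the depth, $1/\epsilon$, and the norms of the inputs and weights.

Call $U\subseteq H$ \textbf{good} for $\theta$ if some network supported on $U$ is joined to $\theta$ by a single segment on which the loss is at most $L(f_\theta)+\Delta$. Every superset of a good set is good. The first lemma says that random dropout often finds a good set.

\begin{lemma}\label{lem:good}
If $\theta$ is $\epsilon$-noise stable, then a $\frac14$-random subset of $H$ is good for $\theta$ with probability at least $1/3$.
\end{lemma}

Independent draws for $\theta^A$ and $\theta^B$ will almost always overlap. However, we need only one disjoint pair, and a uniformly random subset of $H$ is large enough to contain two independent attempts at dropout. This gives the second lemma.

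\begin{lemma}\label{lem:complement}
Let $\mathcal F$ and $\mathcal G$ be families of subsets of $H$ that are closed under taking supersets. Suppose each contains a $\frac14$-random subset with probability at least $1/3$. Then some $W\in\mathcal F$ has $H\setminus W\in\mathcal G$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:noise}.

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
By Lemmas~\ref{lem:good} and~\ref{lem:complement}, there is a set $W$ that is good for $\theta^A$ and whose complement is good for $\theta^B$. One segment joins $\theta^A$ to a network supported on $W$, and one joins $\theta^B$ to a network supported on $H\setminus W$. Lemma~\ref{lem:disjoint} joins these two networks with three more. All five segments obey the stated bound.
\end{proof}

\appendix

\section{Proofs for connectivity via dropout stability}\label{app:dropout}

\begin{proof}[Proof of Lemma~\ref{lem:disjoint}]
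Write $\theta=(A_1,\dots,A_d)$ and $\theta'=(A'_1,\dots,A'_d)$. For $j<d$, let $C_j$ take its rows in $U$ from $A_j$ and its other rows from $A'_j$. Follow the path
\[
\theta\ \longrightarrow\ (C_1,\dots,C_{d-1},A_d)\ \longrightarrow\ (C_1,\dots,C_{d-1},A'_d)\ \longrightarrow\ \theta'.
\]
By (b), the network computes $f_\theta$ throughout the first segment and $f_{\theta'}$ throughout the third. Fact (a) covers the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
If $i=d-1$, use (a). If $0<i<d-1$, keep the first $i$ matrices fixed and regard $\phi(x^i)$ as the input to the remaining layers. Since the data distribution is arbitrary, this reduces the lemma to the case $i=0$.

Let $U$ and $V$ be the sets of units with nonzero columns in $\theta$ and $\theta'$. Each fills at most half of every layer, so every layer has at least as many units outside $U\cup V$ as in $U\cap V$. Give each $u\in U\cap V$ its own twin $u^*\notin U\cup V$ in the same layer.

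Starting from $\theta$, use one segment to overwrite the row of every $u^*$ with the row of $u$. By (b) the function is unchanged. The copied rows read only from $U$ or from the input, so the network is still supported on $U$. Twins now have equal activations on every input.

On a second segment, replace the columns $(a,0)$ of every pair $(u,u^*)$ by $((1-t)a,\,ta)$. This does not affect $x^1$. If $x^j$ is unaffected, then twins in layer $j$ still agree, so $x^{j+1}$ is unaffected too. Hence the function is again unchanged. At $t=1$ the network is supported on $H\setminus V$, and Lemma~\ref{lem:disjoint} joins it to $\theta'$.
\end{proof}

\section{Proofs for connectivity via noise stability}\label{app:noise}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Set
\[
\lambda=4\sqrt{d\ln(3h|S|)},\qquad \tau=\frac{\kappa\lambda\gamma d}{\sqrt{h_{\min}}},\qquad\text{so that}\qquad\Delta=7\tau\beta F.
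\]
On the segment from $\theta$ to $0$ we have $f_{s\theta}=s^df_\theta$ with $0\le s\le1$, so the loss rises by at most $\beta F$. If $\tau>1/6$, this makes every set good. Assume therefore that $\tau\le1/6$. Since $l$ is $\beta$-Lipschitz, it suffices to show that with probability at least $1/3$,
\begin{equation}\label{eq:goal}
\n{f_{\theta_t}(x)-f_\theta(x)}\le7\tau\n{x^d}\qquad\text{for all }x\in S,\ t\in[0,1].
\end{equation}

\paragraph{The random event.} Let $T=\{k/h^d:1\le k\le h^d\}$. Fix $x\in S$, $t\in T$, layers $2\le i\le j\le d$, and a row $b^\top$ of the deterministic matrix $J^{i,j}A_i$. The vector $v_i=\phi(\hx^{i-1}_{i-1}(t))$ is independent of $\Xi_i$. Given $v_i$, the number $b^\top\Xi_iv_i$ is a sum of independent mean-zero terms, the $u$-th of which lies in an interval of length $4|b_u|\n{v_i}_\infty$. By Hoeffding's inequality (Lemma~\ref{lem:hoeffding}),
\[
\Pr\big[\,|b^\top\Xi_iv_i|>\lambda\n{b}\n{v_i}_\infty\big]\le2e^{-\lambda^2/8}=2(3h|S|)^{-2d}.
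\]
There are at most $|S|d^2h^{d+1}$ choices of $(x,t,i,j,b)$, so these probabilities sum to at most $2d^2/9^d<1/6$. When none of these events occurs, summing squares over the rows gives
\begin{equation}\label{eq:noise}
\n{J^{i,j}A_i\Xi_iv_i}\le\lambda\n{J^{i,j}A_i}_F\n{v_i}_\infty\qquad\text{for all }x\in S,\ t\in T,\ 2\le i\le j\le d.
\end{equation}
Thus \eqref{eq:smooth}, \eqref{eq:flat} and \eqref{eq:noise} hold together with probability at least $1/2-1/6=1/3$. Fix such an outcome and a sample $x\in S$.

\paragraph{Points of the grid.} Fix $t\in T$, omit it from the notation, and let
\[
R=\max_{1\le i\le j\le d}\frac{\n{\hx^j_i-x^j}}{\n{x^j}}<\infty.
\]
Let $2\le i\le j\le d$. By \eqref{eq:flat}, $\n{v_i}_\infty\le\kappa(1+R)\n{x^{i-1}}/\sqrt{h_{\min}}$. The vectors $\hx^j_i$ and $\hx^j_{i-1}$ are the images under $M^{i,j}$ of $\hx^i_i$ and $\hx^i_{i-1}$, which differ by $tA_i\Xi_iv_i$. Apply \eqref{eq:smooth} at both points, and then \eqref{eq:noise} and \eqref{eq:cushion}:
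\[
\n{\hx^j_i-\hx^j_{i-1}}\le\n{J^{i,j}A_i\Xi_iv_i}+\frac{2R}{3d}\n{x^j}\le\frac1d\Big(\tau(1+R)+\frac23R\Big)\n{x^j}.
\]
Since $\hx^j_1=x^j$, each $\hx^j_i-x^j$ is a sum of fewer than $d$ such differences. Therefore
\[
R\le\tau(1+R)+\tfrac23R\le\tau+\tfrac56R,
\]
so $R\le6\tau$. In particular $\n{f_{\theta_t}(x)-f_\theta(x)}\le6\tau\n{x^d}$.

\paragraph{Points between.} Any $t'\in[0,1]$ is within $h^{-d}$ of some $t\in T$. Change $t$ to $t'$ one layer at a time. The ReLU is $1$-Lipschitz, and both $\n{\Xi_i}$ and $\n{I+s\Xi_i}$ are at most $4$ for $s\in[0,1]$. Hence
\[
\n{f_{\theta_{t'}}(x)-f_{\theta_t}(x)}\le\frac{d\,4^{d-1}}{h^d}\n{x^1}\prod_{i=2}^d\n{A_i}\le\frac{d\,(4\gamma)^{d-1}}{h^d}\n{x^d}\le\tau\n{x^d}.
\]
The second inequality uses \eqref{eq:cushion} with $j=i$ in every layer. For the third, $4\gamma d/h\le\tau\le1$ gives both $4\gamma\le h$ and $d/h\le\tau$. Adding the bound at $t$ proves \eqref{eq:goal}.
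\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complement}]
Since $\frac34\cdot\frac34\cdot\frac89=\frac12$, a uniformly random set $W\subseteq H$ can be drawn as the union of two $\frac14$-random subsets and one $\frac19$-random subset, all independent. If $W\notin\mathcal F$, then neither of the first two is in $\mathcal F$. So $\Pr[W\notin\mathcal F]\le(2/3)^2=4/9$. The complement of $W$ is also uniform, so likewise $\Pr[H\setminus W\notin\mathcal G]\le4/9$. As $4/9+4/9<1$, some $W$ avoids both events.
\end{proof}

\section{Tools}

The following is the only result used without proof.

\begin{lemma}[\citealp{hoeffding1963}, Theorem 2]\label{lem:hoeffding}
Let $X_1,\dots,X_n$ be independent real random variables of mean zero, with $X_u$ confined to an interval of length $r_u$. Then for every $s>0$,
\[
\Pr\Big[\,\Big|\sum_uX_u\Big|>s\Big(\sum_ur_u^2\Big)^{1/2}\Big]\le2e^{-2s^2}.
\]
\end{lemma}

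\end{document}
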